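# Credible Instance-Based Prediction from Dependent Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hüllermeier proved that the credible label set derived from $n$ independent, identically distributed cases and a similarity profile with $m$ bins misses the true label with probability at most $2m/(n+1)$. We remove the independence assumption without changing the predictor. If the cases come from a uniformly ergodic Markov chain with any initial law, the error probability is at most $(2+o(1))\,m\tau/(n+1)$ as $n/\tau\to\infty$. Here $\tau$ equals 1 for independent cases and never exceeds twice the mixing time. If the chain mixes geometrically and its transition density is in $L^p$ for some $p>2$, the bound is $(2+o(1))\,m/(n+1)$, as for independent cases. Both constants are optimal, and no exponent $p<2$ suffices. We also give a bound for stationary β-mixing sequences that contains the original theorem, and show that a spectral gap alone guarantees nothing.

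## 1 INTRODUCTION

Credible instance-based learning (CIBL) [5, 6] measures how dissimilar the labels of similar stored cases can be, and turns these measurements into a set-valued prediction. Theorem 1 of [5] bounds the probability that this set misses the true label by $2m/(n+1)$, whatever similarity measures are used. The theorem assumes independent and identically distributed (iid) cases. Other guarantees for case-based inference, such as the margin bounds of [1], also belong to the iid theory of learning. A case base, however, is often the log of a single evolving system, and the next query resembles the latest cases.

The closest work on dependent data concerns conformal prediction. Barber and Pananjady [2] bound the coverage lost by a pretrained score on a stationary sequence by $g/(n+1)+2\beta_{g+1}$, for any gap $g$. Under geometric mixing this is of order $(\log n)/n$. Related guarantees for the jackknife appear in [7]. For the different problem of missing mass, Skorski [12] removes logarithmic factors for uniformly mixing chains. Record probabilities of stationary real sequences are studied in [3].

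These results do not apply to CIBL, whose thresholds are extremes over all *pairs* of cases (U-max statistics in the sense of [8]). A pair may be formed at any time lag, and every stored case constrains the prediction. Moreover, the probability to be bounded is itself of order $1/n$, so an additive loss of order $(\log n)/n$ would dominate it.

In this paper, we determine the first-order cost of dependence. Our main result, Theorem 2, is a finite-sample bound for Markov chains. It shows that for uniformly ergodic chains the sample size $n$ is replaced by $n/\tau$, with no logarithm and the same constant $2m$. For geometrically mixing chains with sufficiently integrable densities, there is no first-order cost at all.

Section 2 recalls the predictor. Section 3 states the guarantees, Section 4 proves the main one, and Section 5 gives matching lower bounds.

## 2 PRELIMINARIES

Instances and labels carry measurable, reflexive and symmetric similarity measures $\sigma_{\mathcal X},\sigma_{\mathcal L}$ with values in $[0,1]$. These measures and a partition $A_1,\dots,A_m$ of $[0,1]$ into bins are fixed in advance. The case $\langle x_t,\lambda_t\rangle$ is a measurable function of a state $Z_t$ in a standard Borel space $\mathcal Z$. The memory consists of the cases $1,\dots,n$, and the query is case $N=n+1$.

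The empirical similarity profile $h$ takes on $A_k$ the value
$$\min\{\sigma_{\mathcal L}(\lambda_i,\lambda_j): i,j\le n,\ \sigma_{\mathcal X}(x_i,x_j)\in A_k\},$$
with $\min\emptyset=1$. The prediction and its error probability are
$$C^{est}(x)=\bigcap_{i\le n}\{\lambda:\sigma_{\mathcal L}(\lambda,\lambda_i)\ge h(\sigma_{\mathcal X}(x,x_i))\},\qquad e_n=\Pr\big(\lambda_N\notin C^{est}(x_N)\big).$$

Fix a bin $A_k$. Give two cases the weight $w=\sigma_{\mathcal L}(\lambda,\lambda')$ if $\sigma_{\mathcal X}(x,x')\in A_k$, and $w=1$ otherwise. For a finite collection $U$ of cases, let $\theta(U)$ be the least weight of a pair of its members, or 1 if there is no pair. Members are distinguished by their indices, even if their states coincide, and we use sets of indices to denote collections.

A member $t$ is a *record in $U$* if $\theta(U)<\theta(U\setminus\{t\})$. Its *partners* are the other members whose weight with $t$ is below $\theta(U\setminus\{t\})$. The prediction is wrong exactly when $N$ is a record in $[1,N]$ for at least one bin. We will use two immediate facts.

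**(F1)** A record remains a record when other members are deleted, provided that one partner is kept.

**(F2)** If $\theta(U)<\theta(U\setminus V)$, then $V$ meets every minimizing pair of $U$. In particular, at most two disjoint subcollections $V$ have this property.

We write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$.

## 3 CREDIBLE PREDICTION UNDER DEPENDENCE

### 3.1 Stationary Sequences

For a stationary sequence, let $\beta_j$ be the supremum over $t$ of the total variation distance between the joint law of $(Z_s)_{s\le t}$ and $(Z_s)_{s\ge t+j}$ and the product of their laws. Our first result adapts the switching argument of [2] to pairs. It serves as a baseline.

**Theorem 1** *For every stationary sequence and every integer $0\le g\le n$,*
$$e_n\le \frac{2m(g+1)}{n+1-g}+2\beta_{g+1}.$$

*Proof.* For $1\le t\le N$, let
$$U_t=[1,N]\setminus(N-t-g,\,N-t],\qquad V_t=[1,N]\setminus(t,\,t+g].$$
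Each consists of a stretch of length $t$ and a stretch of length $(N-t-g)_+$. The first stretch ends at $N$ in $U_t$ and at $t$ in $V_t$. With corresponding stretches matched, the two laws agree if $t\ge N-g$. Otherwise both are within $\beta_{g+1}$ of the same product law.

Call a member *bad* if it is a record for some bin. If $N$ is bad in $[1,N]$, fix a bin and a partner. The partner is missing from at most $g$ of the sets $U_t$. By (F1),
$$(N-g)e_n\le\sum_t\Pr(N\text{ bad in }U_t)\le\sum_t\Pr(t\text{ bad in }V_t)+2(N-g)\beta_{g+1}.$$
If $t$ is a record in $V_t$, then $\theta([1,N])<\theta([1,N]\setminus[t,t+g])$. By (F2), this holds for at most $2(g+1)$ values of $t$ per bin. The last sum is therefore at most $2m(g+1)$. □

For iid cases, $g=0$ gives exactly the theorem of [5]. Under geometric mixing, the bound has order $m(\log n)/n$, and Proposition 2 shows that this order can occur. Removing the logarithm requires more structure and a different argument.

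### 3.2 Markov Chains

Let $Z_1,Z_2,\dots$ be a Markov chain with kernel $P$, invariant probability $\pi$, and arbitrary initial law. Put
$$d_j(z)=\|P^j(z,\cdot)-\pi\|,\qquad b_j=\sup_{t\ge1}\mathsf E\,d_j(Z_t).$$
Both are nonincreasing in $j$. For a stationary chain, $b_j=\beta_j$.

Errors may come in bursts, since a chain that has reached a rare state may stay among rare states. We will see that a burst ends once the law of the chain is dominated by a multiple of $\pi$. For $K\ge1$, define the *refresh time*
$$\tau_K(z)=1+\sum_{j\ge1}\big(P^j(z,\cdot)-K\pi\big)_+(\mathcal Z),$$
where $(\cdot)_+$ denotes the positive part. In particular, $\tau_1(z)=1+\sum_{j\ge1}d_j(z)$. Finally, let
$$\Psi_K(u)=\inf_{a\ge0}\Big\{au+\int(\tau_K-a)_+\,d\pi\Big\}.$$
This is the integral of $\tau_K$ over the fraction $u$ of states where it is largest.

**Theorem 2** *For every such chain, every $K\ge1$, and all positive integers $g,M$ with $4g\le M\le N/4$,*
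$$e_n\le m\left[\frac{\Psi_K(2/N)}{(1-2g/M)(1-2M/N)}+288K\Big(\frac MN\Big)^2+\frac{2N}{M}\,b_g\right].\tag{1}$$

The parameters $K,g,M$ occur only in the analysis. For iid cases, the leading term $m\Psi_K(2/N)$ equals $2m/(n+1)$.

**Corollary 1** *There is an absolute constant $C$ such that the following holds. If $\sup_z\tau_1(z)\le\tau<\infty$ and $x=(n+1)/\tau\ge2$, then for every initial law,*
$$e_n\le\frac{2m\tau}{n+1}\left(1+C\Big(\frac{\log^2x}{x}\Big)^{1/3}\right).$$

*Proof.* Monotonicity gives $(j+1)d_j(z)\le\tau$, so $\sup_z d_{j_0}(z)\le1/4$ for $j_0=\lfloor4\tau\rfloor$. Hence $P^{j_0}$ contracts total variation distances by a factor $1/2$, and $b_{kj_0}\le2^{-k}$. In (1), take
$$K=1,\qquad g=j_0\lceil3\log_2x\rceil,\qquad M=\lceil\tau(x\log x)^{1/3}\rceil.$$
These choices are admissible once $x$ exceeds an absolute constant. We have $\Psi_1(2/N)\le2/x$ and $b_g\le x^{-3}$. Each of $g/M$, $M/N$, $x(M/N)^2$ and $x(N/M)b_g$ is $O((\log^2x/x)^{1/3})$, which proves the claim for large $x$. For the remaining $x$, choose $C$ so that the bound is at least 1. □

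Let $t_{\rm mix}$ be the least $j\ge1$ with $\sup_zd_j(z)\le1/4$. The same contraction gives $\sup_z\tau_1(z)\le2t_{\rm mix}$. Thus Corollary 1 covers every uniformly ergodic chain and yields $e_n=O(m\,t_{\rm mix}/n)$.

Letting $K$ grow gives a stronger conclusion for chains with densities.

**Corollary 2** *Suppose that $b_j=O(\rho^j)$ for some $\rho<1$, and that $P(z,dz')=f(z,z')\,\pi(dz')$ with $f\in L^p(\pi\otimes\pi)$ for some $p>2$. Then*
$$e_n\le(2+o(1))\,\frac{m}{n+1},$$
*where the $o(1)$ depends on the chain, but not on $m$, the partition or the similarity measures.*

*Proof.* The $j$th summand of $\tau_K$ is at most $d_j$. It is also nonincreasing in $j$, as the proof of Lemma 1 below shows. The first summand has $\pi$-integral
$$\iint(f-K)_+\,d\pi\,d\pi\le K^{1-p}\|f\|_p^p.$$
The law of $Z_t$ converges to $\pi$ in total variation, so $\int d_j\,d\pi\le b_j$. Consequently, as $K\to\infty$,
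$$\int(\tau_K-1)\,d\pi\le\sum_{j\ge1}\min\{b_j,\,K^{1-p}\|f\|_p^p\}=O(K^{1-p}\log K).$$
Take $K=N^s$ with $1/(p-1)<s<1$. The choice $a=1$ gives $\Psi_K(2/N)\le(2+o(1))/N$. With $g=\lceil\log^2N\rceil$ and $M=\lceil\log^3N\rceil$, the denominator in (1) tends to 1 and the last two terms are $o(1/N)$. □

For example, take a stationary Gaussian vector autoregression $Z_{t+1}=AZ_t+\xi_{t+1}$, where $A$ has spectral radius below 1 and the noise covariance is nonsingular. This chain is geometrically β-mixing [10]. The largest canonical correlation $\rho_*$ between $Z_t$ and $Z_{t+1}$ is below 1, and a Gaussian integral shows that $f\in L^p$ whenever $(p-1)\rho_*<1$. Corollary 2 therefore applies, however strong the autocorrelation.

### 3.3 Practical Issues

Intersecting only over the nearest neighbors of the query, as proposed in [5], enlarges $C^{est}$. All of the above bounds therefore remain valid for that variant.

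Hidden Markov models are covered as well. Appending independent emission noise to the state changes neither $\tau_K$ nor $b_j$, so only the hidden chain matters.

## 4 PROOF OF THEOREM 2

By a union bound, it suffices to fix one bin and bound the probability that $N$ is a record by the bracket in (1). The main step is to count records in a short block. Apart from an event of second order, the block contains at most two bursts of records. A second burst forces the block to contain *both* ends of a minimizing pair. This accounts for the constant 2.

### 4.1 Refreshing a Chain

The following stopping rule is a variant, with $K\pi$ in place of $\pi$, of the classical maximal coupling construction [4, 11]. Stopping rules with approximately stationary output are studied in [9]. Call a measurable property of finite collections *increasing* if adding members preserves it.

**Lemma 1** *For the chain $X_0=z,X_1,\dots$ there is a randomized stopping time $T\ge1$, possibly infinite, with $\mathsf E_zT=\tau_K(z)$, such that for every $L$ and every increasing property $\mathcal E$,*
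$$\Pr\nolimits_z\big(T\le L,\ \{X_T,\dots,X_L\}\in\mathcal E\big)\le K\Pr\nolimits_\pi\big(\{X_1,\dots,X_L\}\in\mathcal E\big).$$
*The decision to stop at step $j$ uses only $z$, $j$, $X_j$ and a new uniform random variable.*

*Proof.* Put $\mu_0=0$ and $\mu_j=P^j(z,\cdot)\wedge K\pi$ for $j\ge1$. The measure $\mu_{j-1}P$ lies below both $P^j(z,\cdot)$ and $K\pi$. Hence $\nu_j=\mu_j-\mu_{j-1}P$ is nonnegative.

Suppose inductively that $\Pr_z(T\le j-1,X_{j-1}\in\cdot)=\mu_{j-1}$. Then
$$\Pr\nolimits_z(T\ge j,X_j\in\cdot)=P^j(z,\cdot)-\mu_{j-1}P\ge\nu_j.$$
Stop at step $j$ with probability equal to the density of $\nu_j$ with respect to this measure, evaluated at $X_j$. On a standard Borel space, the densities can be chosen jointly measurable in $z$. This gives $\Pr_z(T=j,X_j\in\cdot)=\nu_j$ and continues the induction. In particular,
$$\Pr\nolimits_z(T>j)=1-\mu_j(\mathcal Z)=(P^j(z,\cdot)-K\pi)_+(\mathcal Z).$$
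Summation gives $\mathsf E_zT=\tau_K(z)$.

We also have $K\pi-\mu_{j-1}P\ge\nu_j$. The same construction therefore gives a stopping time $T'$ of the stationary chain with $K\Pr_\pi(T'=j,X_j\in\cdot)=\nu_j$. By the Markov property, the left side of the asserted inequality equals $K\Pr_\pi(T'\le L,\{X_{T'},\dots,X_L\}\in\mathcal E)$. Since $\mathcal E$ is increasing, the claim follows. □

### 4.2 Records in One Block

Let $Y_0$ be a fixed finite collection, and let $B,B_1,\dots,B_q$, with $q\ge1$, be independent stationary stretches of length $L$. Write $B(t)$ for the state at position $t$ of $B$, and $B[s,t]$ for its members at positions $s,\dots,t$. Put
$$Y=Y_0\cup B_1\cup\dots\cup B_q,\qquad F(t)=\theta(Y\cup B[1,t])\quad(0\le t\le L).$$
A position $t$ is a *record time* if $F(t)<F(t-1)$. Let $V$ be the number of record times.

**Lemma 2** *For all $a\ge0$ and $K\ge1$,*
$$\mathsf EV\le\frac{2a}{q+1}+L\int(\tau_K-a)_+\,d\pi+\frac{56KL}{(q+1)(q+2)}.$$

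*Proof.* Attach an independent uniform mark to every position of every block, for use in the stopping rule of Lemma 1. Define the following positions of $B$, each equal to $\infty$ if it does not exist within $[1,L]$:

- $S_1$ is the first record time.
- $R_1>S_1$ is the position at which the rule, started at $S_1$, stops.
- $S_2$ is the first record time at or after $R_1$.
- $R_2>S_2$ is the position at which the rule, started at $S_2$, stops.

These are stopping times for the filtration that reveals $Y$ first and then the marked positions of $B$ in order. For $i=1,2$, let
$$G_i=\big\{S_i<\infty,\ \ \theta(Y\cup B[1,S_i]\cup B[R_i,L])<F(S_i)\big\},$$
and put $G=G_1\cup G_2$.

*Step 1: outside $G$ there are at most two bursts.* Let $t\ge R_1$ be a record time. Its weight with any partner is below $F(t-1)\le F(S_1)$. Since $G_1$ fails, all its partners lie in $B$, strictly between positions $S_1$ and $R_1$. In particular, they lie in $B[1,S_2]$. If $t\ge R_2$, that weight would also be below $F(S_2)$, and $G_2$ would occur. Therefore all record times lie in
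$$[S_1,R_1)\cup[S_2,R_2).\tag{2}$$
If $S_2<\infty$, apply the observation about partners to the last record time. It shows that a minimizing pair of $Y\cup B$ lies inside $B$, so
$$\theta(B)=\theta(Y\cup B)<\theta(Y).\tag{3}$$

*Step 2: the expected number of bursts.* Call one of the $q+1$ blocks *essential* if deleting it from $Y\cup B$ increases $\theta$. Call it *self-sufficient* if, in addition, it contains a minimizing pair. By (F2), at most two blocks are essential. If one is self-sufficient, no other is essential. The number of essential blocks plus the number of self-sufficient blocks is thus at most 2.

Now $S_1<\infty$ means that $B$ is essential, and (3) means that it is self-sufficient. Exchangeability of the blocks gives
$$\Pr(S_1<\infty)+\Pr(S_2<\infty)\le\frac2{q+1}+\Pr(G).\tag{4}$$

*Step 3: $G$ is of second order.* Add one more independent marked stationary block $B'$, and let $W=Y\cup B\cup B'$. For an ordered pair $(I,J)$ of distinct blocks among these $q+2$, carry out the above construction with $I$ in place of $B$ and $W\setminus(I\cup J)$ in place of $Y$. Denote the resulting quantities again by $F,S_1,R_1,S_2$. Also put
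$$\bar F(t)=\theta\big((W\setminus I)\cup I[1,t]\big)\le F(t).$$
Call $(I,J)$ *exceptional* if $S_i<\infty$ and $\bar F(S_i)<F(S_i)$ for some $i\in\{1,2\}$.

Condition on the history up to $S_i$, and apply Lemma 1 to the increasing property of lowering $\theta$ when added to $Y\cup B[1,S_i]$. This gives
$$\Pr(G_i)\le K\Pr\big((B,B')\text{ is exceptional}\big).\tag{5}$$
We claim that at most 14 ordered pairs are exceptional.

(a) If $(I,J)$ is exceptional, then $\theta(W)\le\theta(W\setminus J)<\theta(W\setminus(I\cup J))$. By (F2), $I$ or $J$ is one of the at most two blocks that meet a fixed minimizing pair of $W$.

(b) For a given $J$, the same strict inequality and (F2) leave at most two choices of $I$.

(c) For a given $I$, there are at most five choices of $J$. To see this, run the construction on $I$ with background $W\setminus I$. This produces $\bar F$ and positions $\bar S_1,\bar R_1,\bar S_2$, none of which depend on $J$. At each finite time among
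$$0,\quad\bar S_1,\quad\bar R_1-1,\quad\bar S_2,$$
fix a pair attaining $\bar F$. At the last three times, $\bar F$ is below $\bar F(0)$, so the pair has an end in $I$. Together these pairs meet at most $2+1+1+1=5$ blocks other than $I$.

Suppose that $J$ is none of these blocks. Then $F=\bar F$ at the listed times. Within $[0,L]$, the function $\bar F$ is constant on $[0,\bar S_1)$ and on $[\bar R_1-1,\bar S_2)$. Since $F$ is nonincreasing and $F\ge\bar F$, the two functions agree on both intervals. It follows in turn that $S_1=\bar S_1$, that $R_1=\bar R_1$ (the rule uses only the marked block $I$), and that $S_2=\bar S_2$. Hence $F(S_i)=\bar F(S_i)$ whenever $S_i$ is finite, and $(I,J)$ is not exceptional.

By (a)–(c), there are at most $2\cdot5+2\cdot2=14$ exceptional pairs. Exchangeability and (5) yield
$$\Pr(G)\le\frac{28K}{(q+1)(q+2)}.\tag{6}$$

*Step 4: the length of the bursts.* Given the history up to a finite $S_i$, the expected size of $[S_i,R_i)\cap[1,L]$ is at most
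$$\min\{\tau_K(B(S_i)),L\}\le\min\{a,L\}+\big(\tau_K(B(S_i))-a\big)_+.$$
When finite, $S_1$ and $S_2$ are distinct. The sum of their positive parts is therefore at most $\sum_{t\le L}(\tau_K(B(t))-a)_+$, whose mean is $L\int(\tau_K-a)_+d\pi$. Use (2) outside $G$ and $V\le L$ on $G$. By (4),
$$\mathsf EV\le\min\{a,L\}\Big(\frac2{q+1}+\Pr(G)\Big)+L\int(\tau_K-a)_+\,d\pi+L\Pr(G).$$
Inequality (6) completes the proof. □

### 4.3 From Blocks to the Trajectory

We use the standard blocking device [13]. Take an initial interval of indices, followed by $r$ intervals, each starting at least $g$ steps after the preceding one ends. Replacing these $r$ intervals by stationary stretches, independent of each other and of the initial interval, changes the joint law by at most $rb_g$ in total variation. Indeed, given everything up to the end $t$ of the preceding interval, the last interval has a law within $d_g(Z_t)$ of the stationary one. Replace it, and continue backwards.

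Let $H=(g,3M]$. Split the event that $N$ is a record in $[1,N]$ into $E_1$, on which all its partners lie in $H$, and $E_2$, on which some partner lies outside $H$.

*The event $E_1$.* Put $r=\lfloor N/(4M)\rfloor\ge1$ and $H_i=H+4M(i-1)$ for $1\le i\le r$. Put $t_j=4Mj$ for $1\le j<r$, and $t_r=N$. Consider the $r\times r$ matrix with entries
$$\min_{s\in H_i}w(Z_s,Z_{t_j}).$$
On $E_1$, entry $(1,r)$ is below $\theta([1,n])$ and no other entry is. Apply the blocking device to $H_1,\{t_1\},\dots,H_r,\{t_r\}$, with initial interval $\{1\}$. Afterwards, rows and columns are separately exchangeable, so a given entry is the strict minimum with probability at most $r^{-2}$. Thus
$$\Pr(E_1)\le r^{-2}+2rb_g.\tag{7}$$

*The event $E_2$.* Put $L=M-g$ and $q=\lfloor N/M\rfloor-2$. For $1\le t\le L$, let $u=N-t+1$ and
$$D_t=[1,g]\ \cup\ \bigcup_{i=1}^q[u-iM,\ u-iM+L-1]\ \cup\ [u,N].$$
The earliest of the $q$ full blocks starts between $M+g+1$ and $3M-1$. An index $s\in(3M,N]$ is therefore missing from $D_t$ only if $(s-u)\bmod M\in[L,M-1]$. This happens for at most $g$ values of $t$. Indices $s\le g$ are never missing. By (F1), on $E_2$ the query is a record in at least $L-g$ of the sets $D_t$.

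Apply the blocking device to $D_t$, with initial interval $[1,g]$. Up to $(q+1)b_g$, the probability that $N$ is a record in $D_t$ equals the probability that $t$ is a record time in Lemma 2. Here $Y_0=\{Z_1,\dots,Z_g\}$ is independent of the blocks, so we may condition on it. Summing over $t$ gives
$$(L-g)\Pr(E_2)\le\mathsf EV+L(q+1)b_g.\tag{8}$$

*Collecting terms.* The assumption $4g\le M\le N/4$ implies
$$\frac L{L-g}\le\min\Big\{\frac32,\frac1{1-2g/M}\Big\},\qquad (q+1)(L-g)\ge N\Big(1-\frac{2M}N\Big)\Big(1-\frac{2g}M\Big),$$
as well as
$$\frac N{2M}\le q+1\le\frac NM,\qquad q+2\ge\frac{3N}{4M},\qquad\frac N{8M}\le r\le\frac N{4M}.$$
Substituting Lemma 2 into (8) and adding (7), we obtain
$$\Pr(E_1)+\Pr(E_2)\le\frac{2a/N+\int(\tau_K-a)_+d\pi}{(1-2g/M)(1-2M/N)}+(224K+64)\Big(\frac MN\Big)^2+\frac{2N}Mb_g.$$
Taking the infimum over $a$ and summing over the $m$ bins proves Theorem 2. □

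## 5 WORST-CASE EXAMPLES

The first two examples use real labels and a linear label similarity. An instance has a *class* $(k,s)\in\{1,\dots,m\}\times\{-1,1\}$ and a *height* $v\in[0,1)$. Its label is $s(k+v)$, and
$$\sigma_{\mathcal L}(\lambda,\lambda')=1-\frac{|\lambda-\lambda'|}{2m+2}.$$
Fix points $\alpha_k\in A_k$. Two distinct instances with first coordinates $k,k'$ have similarity $\alpha_{\max(k,k')}$.

Suppose that the query has class $(k,s)$, that it is strictly higher than all stored cases of this class, and that class $(k,-s)$ occurs in the memory. Then the prediction is wrong. Indeed, the query and the highest stored case of class $(k,-s)$ form a pair in bin $k$ whose labels are farther apart than those of any stored pair in that bin.

### 5.1 The Constant and the Exponent

**Proposition 1** *For every $m$ and every real $\tau\ge1$, there is a Markov chain with $\sup_z\tau_1(z)\le\tau$ and, for all $n$,*
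$$e_n\ge\frac{2m\tau}{n+1}\Big(1-2m\,e^{-(n+1)/(2m\tau)}\Big).$$
*Its coefficients $b_j$ decay geometrically, and its transition density lies in $L^p(\pi\otimes\pi)$ for every $1\le p<2$.*

*Proof.* Let $\varepsilon=1/\tau$. A state consists of a class and a number $y\in(0,1]$, and its height is $1-y$. Draw $Z_1$ from the uniform law $\nu$. At each step, with probability $\varepsilon$, start a new *run* by drawing again from $\nu$. Otherwise keep the class and multiply $y$ by an independent variable $U$, uniform on $(1-\varepsilon,1)$. Coupling at the first new run gives $d_j(z)\le(1-\varepsilon)^j$. This proves the claims about $\tau_1$ and $b_j$.

For $\tau=1$, we have $f=1$. Otherwise, the density of $\pi$ with respect to $\nu$ lies between $\varepsilon$ and $\varepsilon\sum_{i\ge0}((1-\varepsilon)\mathsf EU^{-1})^i<\infty$. Hence $f(z,z')=O(1/y)$, and for $1\le p<2$,
$$\iint f^p\,d\pi\,d\pi=\iint f^{p-1}\,P(z,dz')\,\pi(dz)=O\Big(\int_0^1y^{1-p}dy\Big)<\infty.$$

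The number of runs in $[1,N]$ is $Q=1+\mathrm{Bin}(n,\varepsilon)$. Given $Q$, these runs, including the last one cut off at $N$, are exchangeable. Heights increase within a run, and the final heights are almost surely distinct. If all classes occur, exactly $2m$ runs end at the top of their class. The prediction is wrong if the last run is one of them. Therefore
$$e_n\ge\mathsf E\Big[\frac{2m}Q\Big(1-2m\big(1-\tfrac1{2m}\big)^Q\Big)\Big].$$
Now use
$$\mathsf E\,\frac{c^Q}{Q}=\frac{(1-\varepsilon+\varepsilon c)^N-(1-\varepsilon)^N}{\varepsilon N}$$
with $c=1$ and $c=1-1/(2m)$, together with $(1-\varepsilon/(2m))^N\le e^{-N\varepsilon/(2m)}$. □

The factor $2m\tau$ in Corollary 1 is thus optimal for every $m$ and $\tau$. The case $\tau=1$ shows that the constant in Corollary 2 is optimal. Any $\tau>1$ shows that Corollary 2 fails for every exponent $p<2$.

### 5.2 The Logarithm

Geometric mixing alone does not give the rate $1/n$.

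**Proposition 2** *For every $m$, there is a stationary Markov chain with $\beta_j\le(j+1)2^{-j}$ and*
$$e_n=(2m+o(1))\,\frac{\log_2n}{n}.$$

*Proof.* Let independent fair coins mark the starting times of runs in $\mathbb Z$. Independently give each run a uniform class and a number $y$ uniform on $(2^{-\ell},2^{1-\ell})$, where $\ell$ is its length. The state consists of the class, $y$, and the position $i\ge1$ within the run. Since $y$ determines $\ell$, this is a stationary Markov chain. Let the height be $1-y(1+y/i)/2$.

The time $R$ until the next run starts satisfies $\Pr(R=i)=2^{-i}$. Couple the chain with a stationary copy by sharing all coins after $R$ and the marks of common runs. This gives $\beta_j\le\mathsf E\min\{1,2^{R-j}\}=(j+1)2^{-j}$. Theorem 1 with $g=\lceil\log_2N+2\log_2\log_2N\rceil$ now proves the upper bound.

The run covering $N$ is length-biased, so its number $y$ has density $\ell(y)/2\ge\frac12\log_2(1/y)$. Earlier runs are iid, independent of it, and have uniform numbers $y'$. The query is higher than all earlier cases of its own run, and higher than all cases of any run with $y'\ge y(1+y)$. Except with probability $o(1/N)$, all classes occur in the memory and at most $\kappa=\lceil N/2+N^{2/3}\rceil$ earlier runs meet it. Hence
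$$e_n\ge\int_0^1\frac{\log_2(1/y)}2\Big(1-\frac{y(1+y)}{2m}\Big)^{\kappa}dy-o(1/N).$$
After the substitution $y=2mt/\kappa$, Fatou's lemma bounds the integral below by $(1-o(1))\,m(\log_2N)/\kappa$. This is the claimed lower bound. □

### 5.3 Spectral Gaps

The refresh time cannot be replaced by the relaxation time.

**Proposition 3** *Let $m=1$, $n\ge1$ and $\rho,\delta\in(0,1)$. There is a finite, stationary, reversible chain with all nontrivial eigenvalues in $(0,\rho]$ for which $e_n\ge1-\delta$.*

*Proof.* On $\{0,1\}^D$, flip each coordinate independently with probability $(1-\rho)/2$ at each step, starting from the uniform law. The nontrivial eigenvalues are $\rho,\rho^2,\dots,\rho^D$. Let the state be both instance and label, and let similarity be one minus the normalized Hamming distance.

As $D\to\infty$, the distance between $Z_s$ and $Z_t$ tends in probability to $(1-\rho^{|s-t|})/2$, which is strictly increasing in $|s-t|$. With probability tending to 1, the pair $\{1,N\}$ is therefore the unique least similar pair, and the prediction is wrong. □

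## 6 CONCLUDING REMARKS

The confidence of CIBL does not rest on independence. For uniformly ergodic chains, the worst-case error is $2m\tau/(n+1)$ to first order. For geometrically mixing chains with a transition density in $L^p$, $p>2$, the original value $2m/(n+1)$ remains valid to first order. Geometric mixing alone can cost a logarithm, and a spectral gap alone gives no guarantee.

As in [5], the probabilities are taken over memory and query together. The remainder in (1) has not been optimized, and Theorem 1 may be numerically better for small stationary memories. We have not determined whether $e_n\le2m\tau/(n+1)$ holds without a remainder, or whether Corollary 2 holds at $p=2$.
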